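# Exact Differentially Private Multi-Sampling from Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private (DP) multi-sampler turns samples from an unknown distribution into $m$ independent synthetic samples. For distributions on $k$ symbols, Cheu and Nayak (ALT '25) bring the joint law of the outputs within total variation distance $\alpha$ of the truth, using $O(\frac{mk}{\alpha\varepsilon^2}\log\frac1\delta)$ inputs.

We remove the error. Our $(\varepsilon,\delta)$-DP sampler decides privately when to stop reading, and its outputs are *exactly* i.i.d. from the input distribution. It reads $O(\frac{mk}{\varepsilon}\log\frac1\delta)$ inputs in expectation. It is not told the alphabet, and it is exact for every discrete distribution. Its cost adapts to the instance, falling to $O(\frac{m+k}{\varepsilon}\log\frac1\delta)$ on near-uniform distributions.

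We prove that this cost is optimal up to a constant factor on every finitely supported distribution, once $\delta$ is polynomially small. The random sample size is necessary: an exact sampler with a fixed sample size needs $m/\delta$ inputs.

## 1 Introduction

An analyst who receives synthetic data would like to treat it as a fresh sample from the population. Raskhodnikova et al. [RSSS21] asked how much sensitive data is needed to produce one such record under differential privacy. For distributions on $[k]$ and total variation (TV) error $\alpha$, the answer is $\Theta(k/\alpha\varepsilon)$. Cheu and Nayak [CN25] extended the question to $m$ i.i.d. records. Their main finite-domain result is that shuffled randomized response achieves error $\alpha$ in each record (*weak* multi-sampling) or in the whole batch (*strong* multi-sampling) from
$$O\Big(m+\frac{k}{\alpha\varepsilon^2}\log\frac1\delta\Big)\qquad\text{and}\qquad O\Big(\frac{mk}{\alpha\varepsilon^2}\log\frac1\delta\Big)$$
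inputs, respectively.

Other work on private sampling also allows a positive error. Tasnim et al. [TGSK25] sharpen the single-sample bound on $[k]$, and adapt their noise to the smallest count in the data. Gaussian single-samplers appear in [GHKM23, IKM25]. Zare Moayedi et al. [ZYE26] give a near-optimal Gaussian multi-sampler whose outputs are exactly independent and approximately correct in law. Afzali et al. [AAB+26] build approximate multi-samplers for all learnable classes.

This paper treats $\alpha=0$. Then every analysis behaves on the synthetic batch exactly as it would on real data, including on events of very small probability. We let the sampler recruit users one at a time and choose when to stop. The number of users recruited is published, and it is covered by the privacy guarantee.

### 1.1 Our Results and Techniques

Our algorithms assume $\varepsilon\le1$ and $\delta\le 1/(2m)$. Their cost depends on the *rarity* of the input distribution $\mathbf D$:
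$$W(\mathbf D):=\mathbb E\min\{M,\ m/\delta\},\qquad\text{where } M:=\max_{i\le m}\frac1{\mathbf D(Y_i)}\text{ and }Y\sim\mathbf D^{\otimes m}.$$
If $\mathbf D$ has support size $k$ and smallest nonzero mass $\tau$, then $W(\mathbf D)\le\min\{mk,1/\tau\}$.

1. **An exact sampler for every discrete distribution.** Our main result, Theorem 15, is an $(\varepsilon,\delta)$-DP sampler with output law exactly $\mathbf D^{\otimes m}$ and expected sample size
$$O\Big(\frac{m+W(\mathbf D)}{\varepsilon}\log\frac1\delta\Big).$$
We split $\mathbf D^{\otimes m}$ into pieces, according to how much data it takes for every symbol in the batch to become frequent. Each piece has a private unbiased estimator. The main difficulty is to build a private stopping rule that reaches every piece often enough, on every dataset. Rejection sampling then gives each piece its exact weight.

2. **A hard budget on top.** For $\alpha>0$, a variant is a strong multi-sampler in the fixed-size sense of [CN25], with sample complexity $O(\frac{mk}{\alpha\varepsilon}\log\frac1\delta)$. In expectation it reads only an $O(\alpha)$ fraction of that budget (Theorem 16).

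3. **Zero error at the price of weak multi-sampling.** For a known alphabet $[k]$ and $\delta\le1/k$, a simpler exact sampler has expected cost $m+O(\frac1{\tau\varepsilon^2}\log\frac1\delta)$ when all $k$ masses are at least $\tau$ (Theorem 8). At $\tau=\alpha/k$, this is what [CN25] pay for error $\alpha$ per record.

4. **Lower bounds.** The bound in item 1 is optimal instance by instance (Theorem 19) and in the worst case (Corollary 20). Exactness is impossible under pure DP, and it costs $m/\delta$ at a fixed sample size (Theorem 18).

| Task | Error | Inputs read | Reference |
|---|---|---|---|
| Weak, on $[k]$ | $\alpha$ per record | $O(m+\frac{k}{\alpha\varepsilon^2}\log\frac1\delta)$, fixed | [CN25] |
| Strong, on $[k]$ | $\alpha$ | $O(\frac{mk}{\alpha\varepsilon^2}\log\frac1\delta)$, fixed | [CN25] |
| Exact, on $[k]$ | $0$ | $\Theta(m/\delta)$, fixed | Lem. 6, Thm. 18 |
| Exact, support size $k$ | $0$ | $\Theta(\frac{mk}{\varepsilon}\log\frac1\delta)$, expected* | Thm. 15, Coro. 20 |
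| Exact, unknown alphabet, on each finitely supported $\mathbf D$ | $0$ | $\Theta(\frac{m+W(\mathbf D)}{\varepsilon}\log\frac1\delta)$, expected* | Thms. 15, 19 |
| Exact, on $[k]$, all masses $\ge\tau$ | $0$ | $m+O(\frac1{\tau\varepsilon^2}\log\frac1\delta)$, expected | Thm. 8 |

**Table 1.** Multi-sampling under $(\varepsilon,\delta)$-DP. The starred lower bounds assume polynomially small $\delta$.

Several ingredients have precedents.

- Subsampling is known to protect records whose values are frequent [CM06, LQS12, BC21].
- Writing a target probability as a sum of nonnegative symmetric statistics of growing samples comes from Bernoulli factories [KO94, NP05, ŁKPR11].
- Reweighting a randomly chosen level is a standard way to remove bias [RG15].
- Paying for a final correction out of $\delta$ appears in [KMR+23, ZYE26].
- Private stopping times are studied in sequential testing [ZMC22, MBK25].

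### 1.2 Open Questions

- Our results concern sample size only. The algorithms average over all permutations of the data, and our constants are large. Is there a practical exact sampler with the same cost?
- We do not treat Gaussians. What is the expected sample complexity of sampling them exactly?
- For a known alphabet and a distribution of full support, Theorems 8 and 15 are incomparable. What is the optimal cost on such an instance?

## 2 Preliminaries

### 2.1 Notation and Probability Tools

The domain $\mathcal X$ is countable. For a sequence $z$, we write $z_{\le n}$ for its first $n$ entries and $c_v(z)$ for the number of occurrences of $v$. A *shuffle* of $z$ is $\pi z$ for a uniformly random permutation $\pi$. All implied constants are absolute. Throughout,
$$\eta:=1/\lceil100/\varepsilon\rceil .$$

The following standard bounds hold for hypergeometric as well as binomial variables [Hoe63].

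**Fact 1.** Let $B$ be binomial or hypergeometric with mean $\mu$. Then:

- $\operatorname{Var}B\le\mu$;
- each of $\Pr[B\ge\mu+t]$ and $\Pr[B\le\mu-t]$ is at most $\exp(-t^2/(2\mu+2t/3))$;
- $\Pr[B\le\mu/2]\le e^{-\mu/8}$;
- $\Pr[B\ge t]\le2^{-t}$ for $t\ge6\mu$.

The next identity holds because an i.i.d. sequence and its shuffle have the same law.

**Fact 2.** Let $X\sim\mathbf D^{\otimes n}$, let $f,\phi\ge0$ with $\phi$ symmetric, and put $\bar f(z)=\mathbb E_\pi f(\pi z)$. Then $\mathbb E[f(X)\phi(X)]=\mathbb E[\bar f(X)\phi(X)]$.

### 2.2 Differential Privacy

A *sequential algorithm* reads a stream $x=(x_1,x_2,\dots)$ in order, and halts almost surely on every stream. It outputs $(N,Y)$, where $N$ is the length of the prefix it has read. Two streams are *neighbors* if they differ in at most one position.

**Definition 3.** A sequential algorithm is $(\varepsilon,\delta)$-DP if $\Pr_x[(N,Y)\in F]\le e^\varepsilon\Pr_{x'}[(N,Y)\in F]+\delta$ for all neighbors $x,x'$ and all sets $F$.

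For constant $N$, this is the usual definition with replacement neighbors.

**Lemma 4.** Run at most $t$ sequential algorithms in turn, each on the unread part of the stream and each chosen from the earlier outputs. If the $s$-th is always $(\varepsilon,\delta_s)$-DP, then the transcript is $(\varepsilon,\sum_s\delta_s)$-DP.

*Proof.* Let $x,x'$ differ at position $p$. Transcripts that never read $p$ have the same probability under both streams. Let $F_s$ be the part of $F$ in which the $s$-th algorithm reads $p$. The history before that algorithm has the same probability under both streams. Given this history, the algorithm sees neighboring streams, and what follows it is post-processing that does not use position $p$. Hence $\Pr_x[F_s]\le e^\varepsilon\Pr_{x'}[F_s]+\delta_s$. Sum over $s$. ∎

We also use AboveThreshold [DR14, Theorem 3.23]. It adds $\mathrm{Lap}(2/\eta)$ noise to a threshold, adds independent $\mathrm{Lap}(4/\eta)$ noise to each of a sequence of sensitivity-1 queries, and reports the first index at which the noisy query reaches the noisy threshold. It is $\eta$-DP.

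### 2.3 Definitions of Sampling Tasks

In [CN25], a multi-sampler consumes a fixed number of i.i.d. samples from $\mathbf D$, and its output has law $\hat{\mathbf D}^{\otimes m}$ for some $\hat{\mathbf D}$. It performs *weak* $(m,\alpha)$-sampling if $\|\hat{\mathbf D}-\mathbf D\|_{TV}\le\alpha$, and *strong* $(m,\alpha)$-sampling if $\|\hat{\mathbf D}^{\otimes m}-\mathbf D^{\otimes m}\|_{TV}\le\alpha$. The two notions coincide at $\alpha=0$.

**Definition 5 (Exact Multi-sampling).** A sequential algorithm is an *exact $m$-sampler* for a class of distributions if $Y\sim\mathbf D^{\otimes m}$ whenever the stream is i.i.d. from a member $\mathbf D$ of the class. Its *cost* on $\mathbf D$ is $\mathbb E[N]$.

The law of $Y$ is taken over both the data and the coins. We do not require $Y$ to be independent of $N$.

#### 2.3.1 Baseline Techniques for Exact Sampling

Let $\mathsf{Sub}_n$ read $n$ records and output the first $m$ entries of a shuffle.

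**Lemma 6.** $\mathsf{Sub}_n$ is exact for every distribution and is $(0,m/n)$-DP.

*Proof.* A shuffle of i.i.d. records is i.i.d., and any given record is used with probability $m/n$. ∎

An *attempt with rate $\theta$* is a sequential algorithm that, on an i.i.d. stream from $\mathbf D$, returns each $y\in\mathcal X^m$ with probability $\theta\,\mathbf D^{\otimes m}(y)$. Otherwise it returns $\bot$.

**Lemma 7 (From Attempts to Samplers).** Run attempts of rate $\theta$ and cost $\mu$ on unread records until one succeeds. After failures, one may give up, according to any rule based on the past, and run some $\mathsf{Sub}_n$ on unread records. The result is an exact sampler, and the attempts read at most $\mu/\theta$ records in expectation.

*Proof.* Given the past, the unread records are i.i.d. So each attempt, and the fallback, contributes a multiple of $\mathbf D^{\otimes m}$ to the output law. These multiples sum to one. The $s$-th attempt is made with probability at most $(1-\theta)^{s-1}$. ∎

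## 3 Exact DP Sampling for Finite-Domain Distributions

We warm up with a known alphabet $[k]$. The sampler waits until every symbol is frequent, and then outputs all but a few records. The discarded records supply the noise. Stopping adaptively would bias a plain shuffle, so we condition the shuffle on reproducing the stopping time.

The notation in this section is local to it. Put
$$K=\lceil\log_2(8m/\delta)\rceil,\qquad L=16K/\eta,\qquad\Lambda=3L/\eta,$$
$$n_j=m+2^j,\qquad r_j(x)=\frac{2^j}{n_j}\min_{v\in[k]}c_v(x_{\le n_j}).$$
Each $r_j$ has sensitivity at most 1, and $r_j$ is nondecreasing in $j$.

> **Algorithm 1: $\mathsf{WaitShuffle}$**
>
> 1. Run AboveThreshold on $r_0,\dots,r_{K-1}$ with threshold $\Lambda+L$. Let $I$ be the reported index, or $K$ if there is none.
> 2. Draw $G\in\{0,\dots,K\}$ with $\Pr[G=j]\propto4^{-j}$. Set $J=\max\{I,G\}$ and read $z=x_{\le n_J}$.
> 3. Shuffle $z$ and rerun steps 1–2 on the shuffle with fresh coins. Repeat until they give the same $J$.
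> 4. Return the first $m$ entries of that shuffle.

Step 3 is well defined because the event $\{J=j\}$ depends only on the first $n_j$ records and the coins.

**Theorem 8.** Let $\varepsilon\le1$ and $0<\delta\le\min\{1/(2m),1/k\}$. Then $\mathsf{WaitShuffle}$ is $(\varepsilon,\delta)$-DP and is an exact $m$-sampler for all distributions on $[k]$. If all $k$ masses are at least $\tau$, its cost is $m+O\big(\frac1{\tau\varepsilon^2}\log\frac1\delta\big)$.

*Proof.* Let $s_j(x)=\Pr_x[J=j]$. For $z\in[k]^{n_j}$ define
$$S_j(z)=\mathbb E_\pi s_j(\pi z),\qquad A_j(z,E)=\mathbb E_\pi\big[s_j(\pi z)\,\mathbf 1\{(\pi z)_{\le m}\in E\}\big].$$
Then $\Pr_x[J=j,\ Y\in E]=s_j(x)A_j(z,E)/S_j(z)$, where $z=x_{\le n_j}$.

*Privacy.* Fix neighbors $x,x'$, with prefixes $z,z'$. Both $s_j$ and $S_j$ change by a factor of at most $e^\eta$. Except with probability $(K+1)e^{-\eta L/8}\le2^{-K}$, every Laplace variable has magnitude less than $L/2$. We consider three kinds of index $j$.

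(i) Suppose $j<K$ and $r_j(x)<\Lambda$. By monotonicity, $J=j$ requires some noise of magnitude at least $L/2$. So all such indices together have probability at most $2^{-K}$.

(ii) Suppose $r_j(x)\ge\Lambda$, and that $z'$ replaces one $v$ in $z$ by $v'\ne v$. Let $H(z,y)$ be the probability that a shuffle of $z$ begins with $y$. Write $c_u=c_u(z)$ and $d_u=c_u-c_u(y)$. Then
$$\frac{H(z,y)}{H(z',y)}=\frac{c_v}{d_v}\cdot\frac{d_{v'}+1}{c_{v'}+1}.$$
Under $H(z,\cdot)$, each $d_u$ is hypergeometric with mean $c_u2^j/n_j\ge\Lambda$. By Fact 1, the ratio is at most $(1+2\eta)/(1-\eta)\le e^{4\eta}$, except with probability $2e^{-\eta^2\Lambda/3}=2e^{-\eta L}$. Given such a $y$, the remaining multisets differ in one record, so the conditional probabilities of $J=j$ are within a factor $e^\eta$. Hence
$$A_j(z,E)\le e^{5\eta}A_j(z',E)+2e^{-\eta L}.$$
Also $J=j$ holds if $G=j$ and $I\le j$. The latter is automatic for $j=K$. For $j<K$ it holds if the threshold noise is nonpositive and the $j$-th query noise is at least $L$. So $S_j(z)\ge\frac3{16}4^{-K}e^{-\eta L/4}$. After division by $S_j(z)$, the additive term is at most $2^{-K}$.

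(iii) Suppose $j=K$ and $r_K(x)<\Lambda$. Every ordering of $z$ has all queries below $\Lambda$, so $S_K(z)\ge1/2$. Shuffling $z$ and $z'$ by the same permutation gives $A_K(z,E)\le e^\eta A_K(z',E)+m/n_K$. After division, the additive term is at most $\delta/4$.

Summing over $j$ with weights $s_j(x)$ proves $(7\eta,\delta)$-DP.

*Exactness.* Applying Fact 2 twice gives
$$\Pr[J=j,\ Y\in E]=\mathbb E\,A_j(X_{\le n_j},E)=\Pr[J=j,\ X_{\le m}\in E].$$
Sum over $j$.

*Cost.* We have $N-m\le2^I+2^G$ and $\mathbb E2^G\le2$. Let $j_0$ be least with $2^{j_0}\tau\ge2(\Lambda+2L)$. If $j_0\ge K$, then $I\le j_0$ always. Otherwise Fact 1 gives $r_{j_0}\ge\Lambda+2L$ except with probability $ke^{-L/2}\le2^{-K}$, so $\Pr[I>j_0]\le2\cdot2^{-K}$. In both cases $\mathbb E2^I\le2^{j_0}+2=O(\Lambda/\tau)$. ∎

## 4 Exact DP Sampling for All Discrete Distributions

Waiting for every symbol is too expensive when some are very rare, and it is impossible when the alphabet is unknown. We would like to wait only for the symbols in the batch. That waiting time is not private, since one rare record can make it enormous. We therefore use it only to decompose $\mathbf D^{\otimes m}$, and we stop by a different rule.

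Fix integers $h\ge K\ge1$ with $2^h\ge m$. For $0\le j\le K$ put
$$L=10h/\eta,\qquad\zeta=4^{-h},\qquad n_j=2^jm/\eta,\qquad g_j=2^{-j},\qquad\rho_j=m/n_j=\eta g_j.$$
We use one extra index $\star$, with $n_\star=n_K$. We count infrequent records by
$$\ell_t(z)=\sum_vc_v(z)\mathbf 1\{c_v(z)\le t\},\qquad s_t(z)=\sum_v\min\{c_v(z),\,(2t-c_v(z))_+\}.$$
Note that $\ell_t\le s_t\le\ell_{2t}$, and that $s_t$ has sensitivity 2.

### 4.1 Building Block: A Stable Decomposition

Let $r_j(x)=\min_{i\le m}c_{x_i}(x_{\le n_j})$ and $r_{-1}=-\infty$. Thus $r_j$ is the count, at stage $j$, of the least frequent symbol among the first $m$ records. With $T=2L+\mathrm{Lap}(1/\eta)$, define
$$w_j(x)=\Pr[r_{j-1}(x)<T\le r_j(x)],\qquad w_\star(x)=\Pr[T>r_K(x)].$$
These weights sum to one. For $j\in\{0,\dots,K,\star\}$ and $z\in\mathcal X^{n_j}$, define the *piece*
$$A_j(z,E)=\mathbb E_\pi\big[w_j(\pi z)\,\mathbf 1\{(\pi z)_{\le m}\in E\}\big],$$
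and write $A_j(z)=A_j(z,\mathcal X^m)$ for its mass. By Fact 2, on an i.i.d. stream,
$$\sum_{j\in\{0,\dots,K,\star\}}\mathbb E\,A_j(X_{\le n_j},E)=\mathbf D^{\otimes m}(E).\tag{1}$$

The next two lemmas are proved in Appendix A.

**Lemma 9 (Stability).** Let $z,z'$ be neighbors of the appropriate length, and let $E\subseteq\mathcal X^m$.

(a) For $j\le K$, $\ A_j(z,E)\le e^{13\eta}A_j(z',E)+3\zeta$.

(b) $A_\star(z,E)\le e^\eta A_\star(z',E)+\xi(z)$, where $\xi(z):=\min\{\rho_K,A_\star(z)\}$.

(c) Suppose $z$ has length at least $m/\eta$, and the symbol being replaced occurs at least $L$ times in $z$. Then $\Pr[(\pi z)_{\le m}\in E]\le e^{13\eta}\Pr[(\pi z')_{\le m}\in E]+\zeta$.

**Lemma 10 (Mass).** For $z\in\mathcal X^{n_j}$ with $j\le K$, let $a=\rho_j\ell_L(z)$. Let $b=\rho_j\ell_{13L}(z)$ if $j\ge1$, and $b=\infty$ if $j=0$. Then
$$A_j(z)\le3(e^{-a}-e^{-b})+2\zeta.$$
For $z\in\mathcal X^{n_K}$, we have $A_\star(z)\le\rho_K\ell_{3L}(z)+\zeta$.

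### 4.2 Building Block: A Private Stopping Rule

The rule draws a random tolerance $V$. It tends to stop once $Z_i$, a smoothed version of the expected number of infrequent records in a batch, falls below $V$. The comparison is softened by a margin that shrinks much more slowly than one user's influence on $Z_i$. This makes the privacy losses of the stages summable.

> **Algorithm 2: $\mathsf{Stop}$**
>
> 1. Draw $V>0$ with $\Pr[V\le v]=v/(1+v)$. Put $u_i=(g_i/V)^{1/4}$.
> 2. For $i=0,\dots,K-1$:
>    - Read $x_{\le n_i}$ and compute $Z_i=\rho_i\,s_{L/2}(x_{\le n_i})$.
>    - If $u_i\ge1$, set $\lambda_i=0$. Otherwise let $\lambda_i$ be $\frac{V-Z_i}{Vu_i}-1$ clipped to $[u_i/2,\ 3/4]$.
>    - With probability $\lambda_i$, return $I=i$.
> 3. Return $I=K$. (We write $\lambda_K=1$.)

The $u_i$ decrease by a factor $2^{-1/4}$ per stage. So, summing over the stages with $u_i<1$,
$$\sum u_i\le7,\qquad\sum u_i^2\le3.5,\qquad\sum u_i^3\le2.5.\tag{2}$$

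**Lemma 11 (Privacy).** For every fixed $V$, the index $I$ is $24\eta$-DP.

*Proof.* Only stages $i<K$ with $u_i<1$ depend on the data. Replacing a record moves $Z_i$ by at most $2\eta g_i$, and hence moves $\lambda_i$ by at most $2\eta u_i^3$. Since $\lambda_i\in[u_i/2,3/4]$, the number $\lambda_i$ changes by a factor of at most $e^{4\eta}$, and $1-\lambda_i$ by a factor of at most $e^{8\eta u_i^3}$. Now use $\Pr[I=j\mid V]=\lambda_j\prod_{i<j}(1-\lambda_i)$ and (2). ∎

**Lemma 12 (Cost).** On an i.i.d. stream from $\mathbf D$, $\ \mathbb E\,n_I=O\big(mL+\mathbb E\min\{n_K,LM\}\big)$.

The proof is in Appendix B.

Piece $j\le K$ will be available to the sampler when $j-7\le I\le j$. The piece $\star$ can expose a rare record, so we restrict it further with a gate. For $z\in\mathcal X^{n_K}$ let
$$\omega(z)=\min\{1,\ \rho_Ks_{3L}(z)+g_K\},\qquad\Gamma(z,V)=\min\{1,\ (\omega(z)/V)^2\}.$$
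Replacing a record moves $\omega$ by at most $2\eta g_K$, and $\omega\ge g_K$. So $\Gamma$ changes by a factor of at most $e^{4\eta}$. The density of $V$ is at most 1, so
$$\mathbb E_V\Gamma(z,V)\le2\omega(z).\tag{3}$$
Now run $\mathsf{Stop}$ on a shuffle of $z\in\mathcal X^{n_j}$ and define
$$S_j(z)=\Pr[j-7\le I\le j]\quad(j\le K),\qquad S_\star(z)=\mathbb E\big[\mathbf 1\{I\ge K-7\}\,\Gamma(z,V)\big].$$
These are symmetric functions of $z$. The next lemma is the core of the construction.

**Lemma 13 (Domination).** There is an absolute constant $C_1\ge1$ such that $A_j(z)\le C_1S_j(z)$ for all $j\in\{0,\dots,K,\star\}$ and all $z\in\mathcal X^{n_j}$. Moreover, $S_j(z)\ge g_j/24$ for $j\le K$, and $S_\star(z)\ge e^{-7}\omega(z)/4$.

*Proof.* Fix $j\le K$ and $z\in\mathcal X^{n_j}$, and let $a,b$ be as in Lemma 10. Put
$$\psi(V)=V(1-2u_j)=V-2g_j^{1/4}V^{3/4}.$$

*Step 1: the rule does not stop too early.* We claim that
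$$\psi(V)\le b\quad\Longrightarrow\quad\Pr[I\ge j-7\mid V]\ge e^{-7}/2.\tag{4}$$
This is trivial for $j\le7$. Otherwise, consider a stage $i\le j-8$ with $u_i<1$.

Mark the $\ell_{13L}(z)$ records whose symbols occur at most $13L$ times in $z$. Let $B_i$ be the number of marked records in the first $n_i$ positions of the shuffle. By Lemma 21 in Appendix A, except with probability $\zeta\le1/4$, at all such stages each marked symbol has count at most $\frac32\cdot\frac{13L}{256}+\frac L8\le\frac L2$. In that case $Z_i\ge\rho_iB_i$.

The variable $\rho_iB_i$ has mean $b$ and variance at most $\eta g_ib$. Since $u_i\ge4u_j$, the hypothesis of (4) gives $t:=b-V(1-u_i)\ge Vu_i/2$. Also $b\le V+t$ and $g_i=Vu_i^4$. By Chebyshev's inequality,
$$\Pr[\rho_iB_i<V(1-u_i)]\le\frac{\eta g_i(V+t)}{t^2}\le\eta(4u_i^2+2u_i^3)\le6\eta u_i^2.$$
By (2), these probabilities sum to at most $21\eta<1/4$. So with probability at least $1/2$ over the shuffle, every such stage has $Z_i\ge V(1-u_i)$, and therefore $\lambda_i=u_i/2$. The rule then passes all of these stages with probability $\prod(1-u_i/2)\ge e^{-\sum u_i}\ge e^{-7}$. This proves (4).

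*Step 2: it stops on time.* Suppose $a\le\psi(V)\le b$. Then $u_j\le1/2$. For $j<K$ we have $Z_j\le a\le V(1-2u_j)$ for every shuffle, so $\lambda_j=3/4$. For $j=K$ we have $\lambda_j=1$. With (4), this gives
$$S_j(z)\ge\tfrac38e^{-7}\Pr[a\le\psi(V)\le b].$$
The map $\psi$ is an increasing bijection from $[16g_j,\infty)$ to $[0,\infty)$, with $\psi'\le1$. It satisfies $v\le2\psi(v)+256$ there, because $\psi(v)\ge v/2$ for $v\ge256g_j$. Changing variables,
$$\Pr[a\le\psi(V)\le b]\ge\int_a^b\frac{ds}{(2s+257)^2}\ge\frac{e^{-a}-e^{-b}}{257^2}.$$

Separately, $V\in(g_j,2g_j]$ has probability at least $g_j/6$. For such $V$ we have $\lambda_i=0$ for all $i<j$, and $\lambda_j\ge1/4$. Thus $S_j(z)\ge g_j/24\ge\zeta/24$. These two lower bounds cover the two terms of Lemma 10, so $A_j(z)\le C_1S_j(z)$.

*Step 3: the last piece.* Take $j=K$ and $V\le\omega(z)$, so that $\Gamma=1$. If $V\le g_K$, then $\psi(V)\le0\le b$. Otherwise $Vu_K\ge g_K$, and
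$$\psi(V)\le V-g_K\le\rho_Ks_{3L}(z)\le b.$$
So (4) applies in both cases. Since $\Pr[V\le\omega]\ge\omega/2$, we get $S_\star(z)\ge e^{-7}\omega(z)/4$. Finally, Lemma 10 and $\zeta\le g_K$ give $A_\star(z)\le\omega(z)$. ∎

### 4.3 Exact Multi-Sampling

Set $\theta=1/(18C_1)$.

> **Algorithm 3: $\mathsf{Attempt}$**
>
> 1. Run $\mathsf{Stop}$ to obtain $V$ and $I$. Read up to record $n_{\min\{I+7,K\}}$.
> 2. Form the measure
> $$\kappa_x(E)=\theta\sum_{j=I}^{\min\{I+7,K\}}\frac{A_j(x_{\le n_j},E)}{S_j(x_{\le n_j})}\;+\;\theta\,\mathbf 1\{I\ge K-7\}\,\Gamma(x_{\le n_K},V)\,\frac{A_\star(x_{\le n_K},E)}{S_\star(x_{\le n_K})}.$$
> 3. Return each $y\in\mathcal X^m$ with probability $\kappa_x(\{y\})$. Return $\bot$ with the remaining probability.

There are at most nine terms, so Lemma 13 shows that the total mass $|\kappa_x|$ is at most $1/2$.

**Lemma 14.** Algorithm 3 is an attempt with rate $\theta$ for every $\mathbf D$. There is an absolute constant $C_2\ge1$ such that, for all neighbors $x,x'$ and all output events $F$,
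$$\Pr_x[F]\le e^\varepsilon\Pr_{x'}[F]+C_2\big(2^{-h}+\xi(x_{\le n_K})+\xi(x'_{\le n_K})\big).$$

*Proof.* *Privacy.* Fix $V$ and $I$. By Lemma 11, $S_j$ changes by a factor of at most $e^{24\eta}$ between neighbors, and $S_\star$ by at most $e^{28\eta}$. Combining this with Lemma 9 and $S_j\ge g_K/24$,
$$\kappa_x(E)\le e^{37\eta}\kappa_{x'}(E)+\beta_x(V),$$
where, with $z=x_{\le n_K}$,
$$\beta_x(V)=8\cdot\frac{72\,\zeta}{g_K}+\frac{\Gamma(z,V)\,\xi(z)}{S_\star(z)}.$$
For the outcome $\bot$, swap the roles of $x$ and $x'$ and use $|\kappa_{x'}|\le1/2$:
$$1-|\kappa_x|\le1-|\kappa_{x'}|+37\eta|\kappa_{x'}|+\beta_{x'}(V)\le e^{37\eta}(1-|\kappa_{x'}|)+\beta_{x'}(V).$$
The number of records read is a function of $I$. Average over $I$ using Lemma 11, and then over $V$. The multiplicative factor is $e^{61\eta}\le e^\varepsilon$, and the additive term is $\mathbb E[\beta_x(V)+\beta_{x'}(V)]$. Here $\zeta/g_K\le2^{-h}$. By (3) and Lemma 13, $\mathbb E_V\Gamma(z,V)/S_\star(z)\le8e^7$. This proves the inequality.

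*Rate.* The ratio $A_j/S_j$ is symmetric. So on an i.i.d. stream, Fact 2 gives
$$\mathbb E\Big[\mathbf 1\{j-7\le I\le j\}\frac{A_j(X_{\le n_j},E)}{S_j(X_{\le n_j})}\Big]=\mathbb E\,A_j(X_{\le n_j},E).$$
The same holds for $\star$, with $\mathbf 1\{I\ge K-7\}\Gamma$ in place of the indicator. By (1), $\mathbb E\,\kappa_X(E)=\theta\,\mathbf D^{\otimes m}(E)$. ∎

> **Algorithm 4: $\mathsf{ExactSample}$**
>
> 1. Set $R=\lceil\theta^{-1}\ln(1/\delta)\rceil$ and $K=h=\lceil\log_2(6C_2R/\delta)\rceil$.
> 2. Run $\mathsf{Attempt}$ on unread records up to $R$ times, and return the first result other than $\bot$.
> 3. If all attempts fail, run $\mathsf{Sub}_{\lceil2m/\delta\rceil}$ on unread records.

**Theorem 15 (Main Theorem).** Let $m\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/(2m)$. Then $\mathsf{ExactSample}$ is $(\varepsilon,\delta)$-DP and is an exact $m$-sampler for all distributions on $\mathcal X$. Its cost on $\mathbf D$ is
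$$O\Big(\frac{m+W(\mathbf D)}{\varepsilon}\log\frac1\delta\Big).$$
In particular, its cost is $O(\frac{mk}{\varepsilon}\log\frac1\delta)$ if $\mathbf D$ has support size at most $k$.

*Proof.* We have $2^h\ge1/\delta\ge m$, as required. Since $\xi\le\rho_K\le2^{-h}$, each attempt is $(\varepsilon,\delta/2R)$-DP by Lemma 14. The fallback is $(0,\delta/2)$-DP. Lemma 4 gives privacy, and Lemma 7 gives exactness.

An attempt reads at most $128\,n_I$ records. Our parameters satisfy $L=O(\frac1\varepsilon\log\frac1\delta)$ and $n_K=O(\frac m\delta\cdot\frac1\varepsilon\log\frac1\delta)$. Since $\theta$ is an absolute constant, Lemmas 7 and 12 bound the cost of the attempts as claimed. The fallback runs with probability $(1-\theta)^R\le\delta$, so it adds $O(m)$.

For the last statement, $W(\mathbf D)\le m\,\mathbb E[1/\mathbf D(Y_1)]\le mk$. ∎

### 4.4 Strong Multi-Sampling with a Hard Budget

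If some error is allowed, we can cap the sample size and keep the expected cost. For $\varepsilon\le1$ and $\delta\le1/(2m)$, the next result contains the strong multi-sampling theorem of [CN25]. As in their sampler, we first apply randomized response to each record.

**Theorem 16.** Let $0<\varepsilon\le1$, $0<\delta\le1/(2m)$ and $0<\alpha<1$. There is an $(\varepsilon,\delta)$-DP algorithm that performs strong $(m,\alpha)$-sampling on $[k]$. It never reads more than $O(\frac{mk}{\alpha\varepsilon}\log\frac1\delta)$ records, and it reads $O(\frac{mk}{\varepsilon}\log\frac1\delta)$ in expectation.

*Proof.* Let $\gamma=\alpha/m$. Replace each record, independently with probability $\gamma$, by a uniform symbol. Keep $R$ and $h$ from Algorithm 4, and put $n^*=\lceil8Lk/\gamma\rceil$. Let $K$ be the least index with $n_K\ge n^*$, or $h$ if that is smaller. Since $n_0<n^*$, we have $K\ge1$ and $n_K\le2n^*$.

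Run attempts on the modified stream. Give up once $R$ attempts have failed, or once the failed attempts have read at least $n^*$ records. In that case run $\mathsf{Sub}_n$ with $n=\min\{n^*,\lceil2m/\delta\rceil\}$. At most $4n^*$ records are read in all.

*Privacy.* Use the same replacement coins on two neighboring streams, so that they remain neighbors. Take a block of at least $n^*$ modified records, and condition on the symbol of one of them. The number of other copies of that symbol dominates a binomial variable with mean at least $6L$. So the symbol occurs more than $3L$ times, except with probability $e^{-3L/4}\le\zeta/m$.

If $K=h$, each attempt is $(\varepsilon,\delta/2R)$-DP as before. Otherwise $n_K\ge n^*$, and Lemma 10 gives $\mathbb E\,\xi\le2\zeta\le2^{-h}$ over the replacement coins. Averaging Lemma 14 then gives the same guarantee.

The fallback is $(\varepsilon,\delta/2)$-DP. This follows from Lemma 6 if $n=\lceil2m/\delta\rceil$, and from Lemma 9(c) and the bound above if $n=n^*$. Lemma 4 applies, with skipped attempts treated as reading nothing.

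*Accuracy.* By Lemma 7, the output law is exactly $\hat{\mathbf D}^{\otimes m}$, where $\hat{\mathbf D}=(1-\gamma)\mathbf D+\gamma\,\mathrm{Unif}[k]$. Its TV distance from $\mathbf D^{\otimes m}$ is at most $m\gamma=\alpha$.

*Cost.* By Lemmas 7 and 12, the attempts read $\mu=O(mkL)$ records in expectation. By Markov's inequality, the fallback runs with probability at most $\mu/n^*+\delta$. It therefore adds $\mu+O(m)$. ∎

## 5 Lower Bounds for Exact Multi-Sampling

In this section $\varepsilon\le1$ and $k\ge2$. We use a change-of-measure inequality in the style of Karwa and Vadhan [KV18].

**Lemma 17.** Consider an $(\varepsilon,\delta)$-DP sequential algorithm on $[k]$, and an output event $F$ whose probability depends only on the first $n$ records. If $\|\mathbf D-\mathbf D'\|_{TV}\le p$, then
$$\Pr_{\mathbf D'}[F]\le e^{2\varepsilon np}\big(\Pr_{\mathbf D}[F]+np\delta\big).$$

*Proof.* Switch the law of one record at a time. Let $f$ be the probability of $F$ before a switch, and let $f_v$ be that probability when the record is set to $v$. Privacy gives
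$$\max_vf_v-\min_vf_v\le(e^\varepsilon-1)\min_vf_v+\delta\le2\varepsilon f+\delta.$$
So after the switch the probability is at most $(1+2\varepsilon p)f+p\delta$. Iterate $n$ times. ∎

Now take an exact $m$-sampler for all distributions on $[k]$, and suppose $\mathbf D(v)=p$. Moving the mass of $v$ to another symbol gives a distribution at distance $p$, under which $v$ is never output. Lemma 17 therefore gives, for every $n$,
$$\Pr_{\mathbf D}[N\le n\text{ and }v\in Y]\le e^{2\varepsilon np}\,np\delta.\tag{5}$$

### 5.1 Fixed Sample Sizes and Pure DP

**Theorem 18.** No exact $m$-sampler for distributions on $[k]$ is $(\varepsilon,0)$-DP. If one is $(\varepsilon,\delta)$-DP and always reads at most $n$ records, then $n\ge m/\delta$. The second statement holds even if exactness is required only when all masses are at least $\tau$, for some $\tau<1/k$.

*Proof.* If $\delta=0$, then (5) says that no symbol is ever output, which is absurd.

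If $N\le n$ always, then (5) gives $1-(1-p)^m\le e^{2\varepsilon np}np\delta$. Divide by $p$ and let $p\to0$.

For the last statement, $\Pr_{\mathbf D}[Y=y]$ is a polynomial in $\mathbf D$ when $N$ is bounded. If it equals $\mathbf D^{\otimes m}(y)$ on an open subset of the simplex, it does so on the whole simplex. ∎

### 5.2 A Lower Bound on Every Instance

**Theorem 19.** Take any $(\varepsilon,\delta)$-DP exact $m$-sampler for distributions on $[k]$. Let $\mathbf D$ have smallest nonzero mass $\tau$, and assume $0<\delta\le(\varepsilon\tau/4)^8$. Then
$$\mathbb E_{\mathbf D}N\ge\frac{W(\mathbf D)}{8\varepsilon}\ln\frac1\delta.$$
If some symbol has mass zero under $\mathbf D$, then also $\mathbb E_{\mathbf D}N\ge\frac{m}{50\varepsilon}\ln\frac1\delta$.

*Proof.* Put $\Lambda=\ln(1/\delta)/(4\varepsilon)$. For $v$ in the support, let $F_v$ be the event that $v\in Y$ and $N\le\Lambda/\mathbf D(v)$. By (5) and the inequality $\ln(1/\delta)\le4\delta^{-1/4}/e$,
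$$\Pr[F_v]\le\Lambda\sqrt\delta\le\frac{\delta^{1/4}}{e\varepsilon}\le\frac{\tau^2}2.$$
Compute $M$ from the sampler's output, which has law $\mathbf D^{\otimes m}$. Considering the rarest symbol in $Y$, we always have
$$N\ge\Lambda M-\frac\Lambda\tau\sum_v\mathbf 1_{F_v}.$$
The support has at most $1/\tau$ symbols, and $M\ge1$. Hence $\mathbb EN\ge\Lambda(\mathbb EM-\frac12)\ge\Lambda W(\mathbf D)/2$.

For the second bound, let $\mathbf D(v)=0$. Take an integer $n\in[m/\varepsilon,\ m/(100\delta)]$, and put $p=1/(\varepsilon n)\le1/m$. Let $\mathbf D'$ be the mixture that draws $v$ with probability $p$ and otherwise draws from $\mathbf D$. Under $\mathbf D'$, the output contains $v$ with probability at least $mp/2$. So (5) gives
$$\Pr_{\mathbf D'}[N>n]\ge\frac{mp}2-\frac{e^2\delta}\varepsilon.$$
Applying Lemma 17 to the event $\{N>n\}$,
$$\Pr_{\mathbf D}[N>n]\ge\frac{m}{2e^2\varepsilon n}-\frac{2\delta}\varepsilon\ge\frac m{25\varepsilon n}.$$
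Summing over $n$ gives $\mathbb EN\ge\frac m{25\varepsilon}\ln\frac\varepsilon{200\delta}$. This is at least $\frac m{50\varepsilon}\ln\frac1\delta$, because $\delta\le(\varepsilon/200)^2$. ∎

On an infinite domain, every finitely supported distribution omits some symbol. So for $\delta$ in this range, Theorem 15 is optimal on each such distribution. This holds even against samplers that need only be exact on its support together with one more symbol.

**Corollary 20.** For $0<\delta\le(\varepsilon/4mk)^8$, the optimal worst-case cost of $(\varepsilon,\delta)$-DP exact $m$-sampling on $[k]$ is $\Theta(\frac{mk}\varepsilon\log\frac1\delta)$.

*Proof.* Give mass $1/(mk)$ to each of $k-1$ symbols, and the remaining mass to the last. A batch contains one of the former with probability at least $1/4$, so $W(\mathbf D)\ge mk/4$. Apply Theorems 15 and 19. ∎

## A Properties of the Decomposition

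We use the notation of Section 4. Call an ordering $\tilde z$ of $z\in\mathcal X^{n_j}$ *regular* if, for every symbol $v$ and every $i\le j$,
$$\big|c_v(\tilde z_{\le n_i})-2^{i-j}c_v(z)\big|\le\tfrac12\,2^{i-j}c_v(z)+L/8.$$

**Lemma 21.** A shuffle is regular except with probability at most $\zeta$.

*Proof.* Each count is hypergeometric with mean $\mu=2^{i-j}c_v(z)$. With $t=\mu/2+L/8$, Fact 1 bounds its failure probability by $2e^{-t/5}\le2e^{-L/40}$. At most $n_K\le4^h/\eta$ symbols occur, and there are at most $h+1$ prefixes. Since $1/\eta\ge100$, the total is at most
$$2(h+1)4^h\eta^{-1}e^{-h/(4\eta)}\le200(h+1)4^he^{-25h}\le\zeta.\qquad∎$$

We also use $\Pr[T\notin(L,3L)]=e^{-\eta L}\le\zeta$.

### A.1 Stability

*Proof of Lemma 9.* Let the replaced record have symbol $v$ in $z$, and let $c=c_v(z)$. Shuffle $z$ and $z'$ by the same permutation $\pi$.

(a) Call an ordering $\tilde z$ of $z$ *good* if both of the following hold:

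1. $c_v(\tilde z_{\le m})\le6\eta c$.
2. $r_j(\tilde z)-r_{j-1}(\tilde z)\ge L/8$. This is automatic for $j=0$.

We first show that bad orderings contribute at most $3\zeta$ to $A_j(z)$.

- Orderings with $r_j<L$ have $w_j\le\zeta$.
- If $r_j\ge L$, $j\ge1$ and the ordering is regular, then $r_{j-1}\le\frac34r_j+\frac L8$, so condition 2 holds. Irregular orderings have probability at most $\zeta$.
- If $r_j\ge L$ and condition 1 fails, then $v$ is among the first $m$ entries, so $c\ge L$. The count in condition 1 is hypergeometric with mean at most $\eta c$. By Fact 1, this case has probability at most $2^{-6\eta L}\le\zeta$.

Now condition on $\pi z$ being a given good sequence of symbols. The replaced record is equally likely to occupy each of the $c$ positions holding $v$. By condition 1, it lies outside the first $m$ positions with probability at least $1-6\eta$. In that case $\pi z'$ has the same first $m$ entries, and each of $r_{j-1}$ and $r_j$ moves by at most 1.

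The interval $(r_{j-1},r_j]$ has length at least $L/8\ge1/\eta$, and the log-density of $T$ is $\eta$-Lipschitz. So a unit interval at either end carries at most an $e\eta$ fraction of its probability. Hence $w_j(\pi z')\ge(1-6\eta)w_j(\pi z)$. Altogether,
$$A_j(z',E)\ge(1-6\eta)^2\big(A_j(z,E)-3\zeta\big),$$
and $(1-6\eta)^{-2}\le e^{13\eta}$ for $\eta\le1/100$.

(b) Permutations that put the replaced record in the first $m$ positions contribute at most $\min\{\rho_K,A_\star(z)\}$. Under every other permutation, the first $m$ entries agree and $r_K$ moves by at most 1. So $w_\star$ changes by a factor of at most $e^\eta$.

(c) Repeat the argument of (a) with weight 1, using only condition 1. That condition fails with probability at most $\zeta$, because $c\ge L$. ∎

### A.2 Mass

*Proof of Lemma 10.* The mass $A_j(z)$ is the probability, over the shuffle and $T$, that $r_{j-1}<T\le r_j$. Outside an event of probability $2\zeta$, the shuffle is regular and $L<T<3L$. Then $r_{j-1}<T\le r_j$ forces $r_j>L$. For $j\ge1$ it also forces $r_j\le13L$, because $3L>r_{j-1}\ge r_j/4-L/8$.

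Let $q(\ell)$ be the probability that the first $m$ positions of the shuffle avoid $\ell$ specified records. Then $\Pr[r_j>t]=q(\ell_t(z))$. Write $\rho=\rho_j$. The difference $q(\ell)-q(\ell+1)$ is the probability of including one specified record and avoiding $\ell$ others. So
$$q(\ell)-q(\ell+1)\le\rho(1-\ell/n_j)^{m-1}\le\rho e^{1-\rho\ell}\le3\int_{\rho\ell}^{\rho(\ell+1)}e^{-s}\,ds.$$
Sum over $\ell_L(z)\le\ell<\ell_{13L}(z)$ if $j\ge1$, and over $\ell_L(z)\le\ell<n_0$ if $j=0$. This gives the first bound.

For the second, $A_\star(z)\le\Pr[r_K\le3L]+\zeta\le\rho_K\ell_{3L}(z)+\zeta$, by a union bound over the first $m$ positions. ∎

## B Cost of the Stopping Rule

*Proof of Lemma 12.* Define $Z_t$ from the whole stream for every $t<K$, whether or not the rule reaches stage $t$. Call stage $t$ *slow* if $V<2Z_t+256g_t$. At any other stage, $u_t\le1/4$ and $Z_t\le V/2$, so $\lambda_t=3/4$.

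Condition on $V$ and the stream, and consider the last slow stage up to $i$, if there is one. Taking expectations, for $i<K$,
$$\Pr[I>i]\le4^{-(i+1)}+\sum_{t\le i}4^{t-i}\Pr[t\text{ is slow}].$$
Since $n_I=n_0+\sum_{i<I}n_i$, it follows that
$$\mathbb E\,n_I\le2n_0+2\sum_{t<K}n_t\Pr[t\text{ is slow}].\tag{6}$$
The variable $V$ is independent of the data and has density at most 1. Hence
$$\Pr[t\text{ is slow}]\le256g_t+\min\{1,\,2\,\mathbb EZ_t\}.$$

Let $q_t$ be the total mass of the symbols $v$ with $\mathbf D(v)<4L/n_t$. If $X_1$ is any other symbol, its number of further copies among the first $n_t$ records is binomial with mean at least $2L$. By Fact 1,
$$\mathbb EZ_t\le\rho_t\,\mathbb E\,\ell_L(X_{\le n_t})=m\Pr\big[c_{X_1}(X_{\le n_t})\le L\big]\le mq_t+me^{-L/4}\le mq_t+g_t.$$
Moreover,
$$\min\{1,mq_t\}\le2\big(1-(1-q_t)^m\big)=2\Pr[4LM>n_t].$$
Therefore $\Pr[t\text{ is slow}]\le258g_t+4\Pr[4LM>n_t]$.

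Finally, $\sum_{t<K}n_tg_t=Km/\eta\le mL$, and $\sum_{t<K}n_t\mathbf 1\{n_t<4LM\}\le\min\{n_K,8LM\}$. Substituting into (6) proves the lemma. ∎
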